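# On the Auxiliary Hilbert Space of the Graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence of a normalized graph Laplacian with a fixed weight can be analyzed in an auxiliary reproducing kernel Hilbert space that does not depend on the data distribution. The space used so far is a Sobolev space, and the resulting constant depends on the dimension $d$, unlike its counterpart for kernel matrices. We ask whether a better space can remove this dependence, and give two answers:

1. For the Gaussian weight $e^{-\beta|x-y|^2/2}$ on the unit ball we determine the order of the best constant over all auxiliary spaces. It is $1$ if $\beta<\pi/2$, it is $d$ if $\beta=\pi/2$, and it is $d^{3/2}\big(\frac\beta\pi+\frac{\pi}{4\beta}\big)^{d/2}$ if $\beta>\pi/2$. The same threshold governs the norms of the eigenfunctions.
2. A dimension-free constant exists for every continuous positive definite weight whose largest and smallest values have ratio at most a fixed number below $2$. At ratio $2$ this fails.

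**Keywords:** graph Laplacian, empirical operators, reproducing kernel Hilbert spaces, curse of dimensionality, Nyström extension

## 1. Introduction

Spectral clustering and diffusion maps compute eigenvectors of a matrix built from a sample, and use them in place of the eigenfunctions of an integral operator. Comparing the two objects requires a space on which both act. If this is a Hilbert space, concentration inequalities and perturbation theory apply directly. If the same space serves all distributions, it also gives one norm in which the operators and eigenfunctions of different data sets can be compared. In this paper we study how good such a space can be.

Convergence of the spectra of kernel matrices was established by Koltchinskii and Giné (2000). Graph Laplacians with a fixed weight were treated by von Luxburg et al. (2008) in the space of continuous functions, and by Dias (2026), for discontinuous weights, in the space of bounded functions. For positive definite weights, Smale and Zhou (2009) use a normalized kernel that depends on the distribution. Our starting point is Rosasco et al. (2010). Their Theorem 7 bounds the deviation of the empirical operator of a positive definite kernel $K\le1$ by $2\sqrt{2\tau/n}$, with confidence $1-2e^{-\tau}$, in every dimension. For the Laplacian, division by the degree function may lead out of the space defined by the weight. They therefore postulate an auxiliary reproducing kernel Hilbert space (RKHS), and prove a bound $C\sqrt{\tau/n}$ in the Sobolev space of order $\lfloor d/2\rfloor+1$ (their Theorem 15). The constant $C$ depends on $d$ and is not estimated. Whether this dependence belongs to the Sobolev space or to the Laplacian does not seem to have been asked.

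Another line of work concerns which families of functions fit into one RKHS. Schölpple and Steinwart (2023) consider classical smoothness classes, and trace norm lower bounds for Hilbert space factorizations are standard, see Linial et al. (2007). Shalev-Shwartz et al. (2011) use kernels of the form $(1-\nu\langle x,x'\rangle)^{-1}$ to approximate sigmoids, which in our setting correspond to distributions with two atoms. Genevay et al. (2019) place Sinkhorn potentials in a Sobolev ball whose radius depends on the dimension. Norm control for reciprocals in function algebras is studied by Nikolski (1999).

Our main result gives, for the Gaussian weight and every bandwidth, the order in $d$ of the best constant that any auxiliary space can achieve. For data in a ball of radius $R$ and weight $e^{-|x-y|^2/2h^2}$, a dimension-free bound holds if and only if
$$h>R\sqrt{2/\pi}.$$
Below this bandwidth the constant is exponential in $d$, and we find both the base and the polynomial factor. The upper bound comes from a Gaussian Sobolev space of infinite order, together with a dimension-free estimate on the full derivative tensors of the reciprocal of a Laplace transform. The lower bound needs only distributions with two atoms, which are thus the worst case up to a constant. We also obtain a sharp criterion for general positive definite weights in terms of their range.

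Section 2 collects the tools we use. Section 3 formulates the problem, gives general upper and lower bounds, and applies them to positive definite weights. Section 4 treats the Gaussian weight. Two computations are deferred to Appendix A.

## 2. Notation and preliminaries

Throughout, $X$ is the closed unit ball of $\mathbb R^d$, $S$ is its boundary, and function spaces are real. We write $\lesssim$, $\gtrsim$, $\asymp$ for inequalities up to positive factors depending at most on the parameter $\beta$ of the Gaussian weight, and never on $d$.

For a smooth $f$ let $D^kf=\nabla^kf/k!$, and let $|D^kf|$ be the Euclidean norm of all $d^k$ entries of this tensor. Since symmetrization does not increase this norm,
$$|D^k(fu)|\le\sum_{j=0}^k|D^{k-j}f|\,|D^ju|.\tag{1}$$

### 2.1 Reproducing kernels

Let $\mathcal H$ be an RKHS with kernel $K$, and put $K_x=K(\cdot,x)$. We use three standard facts (Aronszajn, 1950).

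- Adding a positive definite kernel to $K$ gives a space containing both original spaces, and does not increase norms.
- The restrictions of the elements of $\mathcal H$ to a subset form the RKHS of the restricted kernel, normed by the least norm of an extension.
- If $|\sum_ic_ih(x_i)|\le M\|\sum_ic_iK_{x_i}\|$ for all finite sums, then $h\in\mathcal H$ and $\|h\|\le M$.

### 2.2 Concentration in Hilbert spaces

If $\xi_1,\dots,\xi_n$ are independent, centered and bounded by $M$ in a separable Hilbert space, then with confidence $1-2e^{-\tau}$ (Pinelis, 1992)
$$\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\le M\sqrt{2\tau/n}.\tag{2}$$

### 2.3 Hermite expansions

Let $\gamma$ be the centered Gaussian measure on $\mathbb R^d$ with covariance $a^{-1}I$. Let $f_l$ be the projection of $f\in L^2(\gamma)$ onto the Hermite polynomials of total degree $l$, and let $\Pi_l$ be the kernel of this projection. If $f$ is smooth with all derivatives in $L^2(\gamma)$, then
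$$\int|\nabla^sf|^2d\gamma=a^s\sum_{l\ge s}\frac{l!}{(l-s)!}\|f_l\|_{L^2(\gamma)}^2,\tag{3}$$
see Bogachev (1998, Chapter 1). Mehler's formula on the diagonal reads
$$\sum_{l\ge0}z^l\Pi_l(x,x)=(1-z^2)^{-d/2}\exp\Big(\frac{a|x|^2z}{1+z}\Big),\qquad z\in\mathbb C,\ |z|<1.\tag{4}$$

### 2.4 Kernels on the sphere

For the following facts see Atkinson and Han (2012, Chapter 2). Let $d\ge3$ and let $t_d$ be a coordinate of a uniform point of $S$. It has variance $1/d$ and density $\chi_d(1-t^2)^{(d-3)/2}$, with $\chi_d\asymp\sqrt d$.

For $G$ smooth on $[-1,1]$, consider the integral operator with kernel $G(\langle x,y\rangle)$ with respect to the uniform probability on $S$. It acts as a scalar $\hat G_k$ on the spherical harmonics of degree $k$, whose dimension is $N_k=\binom{d+k-1}{k}-\binom{d+k-3}{k-2}$. We denote its trace norm by
$$\|G\|_{(d)}=\sum_{k\ge0}N_k|\hat G_k|.$$
The Funk–Hecke and Rodrigues formulas give
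$$N_k\hat G_k=\Lambda_{k,d}\,\frac{\mathbb E\,G^{(k)}(t_{d+2k})}{k!},\qquad \Lambda_{k,d}=\frac{k!\,N_k}{d(d+2)\cdots(d+2k-2)}.\tag{5}$$
For fixed $k$, $\Lambda_{k,d}\to1$ as $d\to\infty$. Moreover $\Lambda_{k,d}\ge\big(\frac{d-1}{d+2k}\big)^k\gtrsim1$ for $k\le\sqrt d$. Finally, the expansion of the Poisson kernel gives, for complex $|z|<1$,
$$\sum_{k\ge0}N_k\hat G_kz^k=\chi_d\int_{-1}^1G(t)\,\frac{(1-z^2)(1-t^2)^{(d-3)/2}}{(1-2zt+z^2)^{d/2}}\,dt.\tag{6}$$

## 3. Auxiliary Spaces for a General Weight

A *weight* is a continuous, symmetric, strictly positive function $W$ on $X\times X$. Put $W_y=W(\cdot,y)$. For a probability measure $\rho$ on $X$, define the degree function, the transition functions and the transition operator by
$$m_\rho=\int W_y\,d\rho(y),\qquad P^\rho_y=\frac{W_y}{m_\rho},\qquad A_\rho f=\int f(y)P_y^\rho\,d\rho(y).$$
Let $\rho_n$ be the empirical measure of $n$ independent points drawn from $\rho$. Then $I-A_{\rho_n}$ is the out-of-sample extension of the asymmetric normalized graph Laplacian. Its eigenfunctions with eigenvalue other than $1$ are the Nyström extensions of the eigenvectors (Rosasco et al., 2010, Proposition 14).

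**Definition 1** *An auxiliary space for $W$ is an RKHS $\mathcal H$ on $X$, with continuous kernel, that contains all the functions $W_y$ and $P_y^\rho$ and satisfies $\sup_y\|P^\rho_y\|_{\mathcal H}<\infty$ for each $\rho$.*

This is Assumption A of Rosasco et al. (2010), required for all $\rho$ at once. Their Sobolev space has this property when $W$ is smooth.

We study two constants. The first, $B_d(W)$, is the infimum of all $B$ for which some auxiliary space satisfies, in its Hilbert–Schmidt norm and for all $\rho$, $n$ and $\tau>0$,
$$\|A_{\rho_n}-A_\rho\|_{HS}\le B\sqrt{\tau/n}\qquad\text{with confidence }1-2e^{-\tau}.\tag{7}$$

The second involves only the eigenfunctions. We let $\Gamma_d(W)$ be the infimum of all $\Gamma$ for which some RKHS $\mathcal H$, with continuous kernel bounded by $1$, has the following property. For every $\rho$, each continuous solution of $A_\rho v=\alpha v$ with $\alpha\neq0$ lies in $\mathcal H$ and satisfies
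$$|\alpha|\,\|v\|_{\mathcal H}\le\Gamma\,\|v\|_{L^2(\rho)}.\tag{8}$$

Without the division by $m_\rho$, a positive definite $W\le1$ would satisfy (7) and (8) in its own RKHS, with $B=2\sqrt2$ and $\Gamma=1$. The two constants therefore measure the cost of normalization.

### 3.1 Upper bounds

The next result follows the proof of Theorem 15 in Rosasco et al. (2010), rearranged so that only the transition functions appear.

**Proposition 2** *Let $W$ be a positive definite weight. Let $\mathcal H$ and $\mathcal G$ be separable RKHSs on $X$, where the kernel $K$ of $\mathcal H$ is continuous and bounded by $\kappa$. Suppose that for all $y$, $\rho$ and $u\in\mathcal G$,*
$$\|P_y^\rho\|_{\mathcal G}\le L_1,\qquad\|P^\rho_yu\|_{\mathcal H}\le L_2\|u\|_{\mathcal G}.$$
*Then $B_d(W)\le12\sqrt\kappa\,L_1L_2$ and $\Gamma_d(W)\le\sqrt\kappa\,\sup_{y,\rho}\|P_y^\rho\|_{\mathcal H}$.*

**Proof** Since $P_y^{\delta_y}=1$, we have $\|u\|_{\mathcal H}\le L_2\|u\|_{\mathcal G}$, and hence $\|P_y^\rho\|_{\mathcal H}\le L_1L_2$. The bound on $\Gamma_d$ follows from $\alpha v=\int v(y)P_y^\rho\,d\rho(y)$ after dividing $K$ by $\kappa$.

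For the bound on $B_d$, replace $K$ by $K+\kappa W/\max W$. This preserves the hypotheses with $2\kappa$ in place of $\kappa$, and makes $\mathcal H$ an auxiliary space. Put
$$u_n=\frac{m_{\rho_n}}{m_\rho}-1=\int P_y^\rho\,d(\rho_n-\rho)(y).$$
Then $P_y^{\rho_n}=P_y^\rho-P_y^{\rho_n}u_n$, so that
$$A_{\rho_n}-A_\rho=\int\langle\cdot,K_y\rangle P_y^\rho\,d(\rho_n-\rho)(y)-\int\langle\cdot,K_y\rangle P_y^{\rho_n}u_n\,d\rho_n(y).$$
Apply (2) to the first term in the Hilbert–Schmidt class, and to $u_n$ in $\mathcal G$. With confidence $1-4e^{-\tau'}$, each of the two terms has norm at most $4\sqrt\kappa L_1L_2\sqrt{\tau'/n}$. We may assume $\tau\ge\log2$, and the choice $\tau'=\tau+\log2\le2\tau$ gives the claim. ■

### 3.2 Lower bounds

We first show that (7) forces certain explicit functions to have small norm.

**Lemma 3** *Let an auxiliary space $\mathcal H$ satisfy (7). Let $y,y'\in X$ be such that $W(y,y)\ne W(y,y')$, and let $0<p<1$. Then $K_y\ne K_{y'}$, and the function*
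$$h=\frac{W_yW_{y'}}{(pW_y+(1-p)W_{y'})^2}$$
*belongs to $\mathcal H$, with $\sqrt{p(1-p)}\,\|K_y-K_{y'}\|\,\|h\|\le2B$.*

**Proof** The function $W_y\in\mathcal H$ separates $y$ from $y'$, so $K_y\ne K_{y'}$. Fix $f\in\mathcal H$ and a finite sum $\varphi=\sum_ic_iK_{x_i}$. The quantity $\langle A_{\rho_n}f,\varphi\rangle$ is a linear combination of ratios of bounded empirical means. By the delta method, $\sqrt n\langle(A_{\rho_n}-A_\rho)f,\varphi\rangle$ converges in law to a centered normal variable with variance
$$\sigma^2(\rho)=\int\Big(\sum_ic_iP_z^\rho(x_i)\big(f(z)-A_\rho f(x_i)\big)\Big)^2d\rho(z).$$
By (7) with $\tau=\log4$, this variable has modulus at most $B\sqrt{\log4}\,\|f\|\|\varphi\|$ with probability at least $1/2$. A normal density is bounded by $1/(\sigma\sqrt{2\pi})$, so
$$\sigma(\rho)\le2B\|f\|\|\varphi\|.\tag{9}$$
For $\rho=p\delta_y+(1-p)\delta_{y'}$, substitution gives
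$$\sigma(\rho)=\sqrt{p(1-p)}\,|f(y)-f(y')|\,\Big|\sum_ic_ih(x_i)\Big|.$$
Take $f=K_y-K_{y'}$ and use the third fact of Section 2.1. ■

**Remark 4** *The proof uses (7) only in operator norm, with confidence $1/2$, and as $n\to\infty$. Moreover $\sigma(\rho)$ is weakly continuous in $\rho$, so it suffices to have (9) on a weakly dense set of measures. All our lower bounds on $B_d$ therefore remain true if (7) is required only in this weaker sense, and only for distributions with a smooth positive density.*

The second lemma turns such estimates into a statement that no longer involves $\mathcal H$.

**Lemma 5** *Let $d\ge3$, and let $y\mapsto g_y$ and $y\mapsto\eta_y$ be bounded, weakly continuous maps from $S$ to a separable Hilbert space $\mathcal H$. If $\langle g_y,\eta_x\rangle=G(\langle x,y\rangle)$ with $G$ smooth, then $\|G\|_{(d)}\le\sup_y\|g_y\|\|\eta_y\|$.*

**Proof** Let $dy$ denote the uniform probability on $S$. Define bounded operators $U:L^2(S)\to\mathcal H$ and $V:\mathcal H\to L^2(S)$ by $Uu=\int u(y)g_y\,dy$ and $Vf(x)=\langle f,\eta_x\rangle$. The operator $VU$ has kernel $G(\langle x,y\rangle)$. The operator $UV=\int\langle\cdot,\eta_y\rangle g_y\,dy$ has trace norm at most $\sup_y\|g_y\|\|\eta_y\|$. The two have the same nonzero eigenvalues, with the same algebraic multiplicities. By Weyl's inequality (Simon, 2005, Chapter 1), the sum of their moduli is at most the trace norm of $UV$. ■

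We will combine the two lemmas by taking $\eta_y=K_y-K_{y'}$, with $y'=-y$ or $y'=0$, and $g_y$ a fixed multiple of $h$. Then $\eta_y$ is continuous and does not vanish on $S$, so Lemma 3 shows that $g_y$ is bounded. Since $g_y(x)$ is continuous in $y$ for each $x$, the map $y\mapsto g_y$ is weakly continuous, as Lemma 5 requires.

### 3.3 Positive definite weights

We can now decide when the range of a weight guarantees a dimension-free bound. No smoothness is needed.

**Theorem 6** *The following statements hold.*

1. *If $W$ is a positive definite weight with $\max W\le(1+q)\min W$ and $q<1$, then $B_d(W)\le384\,(1-q)^{-5/2}$.*
2. *The positive definite weight $W(x,y)=1+\langle x,y\rangle^2$, for which $q=1$, has $B_d(W)\to\infty$ as $d\to\infty$.*

**Proof** For item 1, rescale so that $\min W=1$. In the RKHS of $W$, every element of the closed convex hull of $\{W_x\}$ has norm at least $1$. Let $v_0$ be the element of least norm and put $v=v_0/\|v_0\|$. Then $v(x)=\langle v,W_x\rangle\ge\|v_0\|\ge1$. Write $W_x=v(x)(v+\psi_x)$ with $\psi_x\perp v$. From $W(x,x)\le1+q$ we get $\|\psi_x\|^2\le q$ and $v(x)\le\sqrt2$.

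Let $\mathcal H=\mathcal G$ have the continuous kernel $(1-\langle\psi_x,\psi_{x'}\rangle)^{-1}$, which is bounded by $\kappa=(1-q)^{-1}$. Its elements are the functions $\sum_j\langle F_j,\psi_x^{\otimes j}\rangle$, and the squared norm is the least possible value of $\sum_j\|F_j\|^2$. Hence $\|1\|\le1$, and multiplication by $\ell_u(x)=\langle\psi_x,u\rangle$ has norm at most $\|u\|$. Now
$$P_y^\rho=\frac{v(y)}{\int v\,d\rho}\cdot\frac{1+\ell_{\psi_y}}{1+\ell_u},\qquad u=\frac{\int v(z)\psi_z\,d\rho(z)}{\int v\,d\rho},\qquad\|u\|\le\sqrt q.$$
By the Neumann series, multiplication by $P_y^\rho$ has norm at most $\sqrt2\,\frac{1+\sqrt q}{1-\sqrt q}\le\frac{4\sqrt2}{1-q}$. Proposition 2 applies with $L_1$ and $L_2$ both equal to the last number.

For item 2, apply Lemmas 3 and 5 with $y\in S$ and $y'=0$. They give
$$\sqrt{p(1-p)}\,\|G\|_{(d)}\le2B_d(W),\qquad G(t)=\frac{1+t^2}{(1+pt^2)^2}-1.$$
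By (5) and Fatou's lemma,
$$\liminf_{d\to\infty}\|G\|_{(d)}\ge\sum_k\frac{|G^{(k)}(0)|}{k!}\ge|G(i\sqrt p)|\ge\frac1{4(1-p)}-1.$$
Letting $p\to1$ finishes the proof. ■

## 4. The Gaussian Weight

From now on $W(x,y)=e^{-\beta|x-y|^2/2}$ with $\beta>0$. A ball of radius $R$ and a bandwidth $h$ correspond to $\beta=R^2/h^2$. Theorem 6 covers only $\beta<\frac12\log2$. To state the full answer, put
$$b=\frac\pi{2\beta},\qquad\theta=\begin{cases}1,&\beta\le\pi/2,\\[2pt]\dfrac{1+b^2}{2b}=\dfrac\beta\pi+\dfrac\pi{4\beta},&\beta>\pi/2.\end{cases}$$
Note that $\theta>1$ exactly when $\beta>\pi/2$.

**Theorem 7** *For every $\beta>0$ and all $d\ge1$,*
$$B_d(W)\asymp\begin{cases}1,&\beta<\pi/2,\\ d,&\beta=\pi/2,\\ d^{3/2}\,\theta^{d/2},&\beta>\pi/2,\end{cases}\qquad\quad\Gamma_d(W)\asymp\begin{cases}1,&\beta<\pi/2,\\ d^{1/2}\,\theta^{d/2},&\beta\ge\pi/2.\end{cases}$$

The proof takes three steps. We bound the derivatives of the transition functions, build a space adapted to these bounds, and then show that no space does better.

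### 4.1 Derivatives of the transition functions

The number $\pi/2$ is the radius of the largest centered disc on which $e^z$ has positive real part. It is a familiar fact that an average of numbers in an open half-plane through the origin cannot vanish, see Barvinok (2016) for many uses. We need a version in which the exponent is controlled only through a moment.

**Lemma 8** *Let $k\ge1$ and $e_k(z)=\sum_{j\le k}z^j/j!$. For all $z\in\mathbb C$,*
$$\operatorname{Re}e_k(z)\ge\frac1{2k}\Big(1-17\,\Big|\frac{2z}\pi\Big|^k\Big).$$

**Proof** Put $r_0=\pi/2$ and $r=|z|/r_0$. If $r<1$, Harnack's inequality for the positive harmonic function $\operatorname{Re}e^z$ gives
$$\operatorname{Re}e^z\ge\frac{1-r}{1+r}\ge\frac{1-r^k}{2k}.$$
Moreover $|e_k(z)-e^z|\le r^k\sum_{j>k}\frac jk\frac{r_0^j}{j!}\le r^kr_0e^{r_0}/k$.

If $r\ge1$, then $\operatorname{Re}e^{z/r}\ge0\ge(1-r^k)/(2k)$. By convexity in $j$, we have $r^j-1\le\frac jkr^k$ for $j\le k$. Therefore
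$$|e_k(z)-e^{z/r}|\le\sum_{j\le k}(r^j-1)\frac{r_0^j}{j!}+\sum_{j>k}\frac{r_0^j}{j!}\le\frac{r^kr_0e^{r_0}}k.$$
In both cases the claim follows from $1+\pi e^{\pi/2}<17$. ■

Passing from directional derivatives to the Euclidean norm of a derivative tensor costs, in general, a power of $d$ that grows with the order. The moment form of Lemma 8 lets us avoid this loss.

**Proposition 9** *Let $Y$ be a bounded random vector in $\mathbb R^d$ and let $M(x)=\mathbb Ee^{\langle x,Y\rangle}$. For all $k\ge0$,*
$$|D^k(1/M)(0)|\le34\,(2/\pi)^k\,\mathbb E|Y|^k.$$

**Proof** Let $k\ge1$ and $T=D^k(1/M)(0)$. Fix $\zeta\in\mathbb C^d$, and put $Z=\sum_i\zeta_iY_i$ and $Q(z)=\mathbb E\,e_k(zZ)$. The polynomial $Q$ agrees with $M(z\zeta)$ up to order $k$. Hence the $k$-th Taylor coefficient of $1/Q$ is $T(\zeta,\dots,\zeta)$.

By Lemma 8, $Q$ has positive real part on the disc $17(2|z|/\pi)^k\,\mathbb E|Z|^k<1$, and so does $1/Q$. Carathéodory's inequality states that a holomorphic function with positive real part on $|z|<r$, equal to $1$ at the origin, has $k$-th coefficient at most $2r^{-k}$ in modulus (Duren, 1983, Chapter 2). Thus
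$$|T(\zeta,\dots,\zeta)|\le34\,(2/\pi)^k\;\mathbb E_Y\Big|\sum_i\zeta_iY_i\Big|^k.\tag{10}$$

Now let $\zeta$ have independent standard complex Gaussian coordinates. The monomials $\zeta^\alpha$ are orthogonal with squared norms $\alpha!$ (Bargmann, 1961). So the left side of (10) has $L^2$ norm $\sqrt{k!}\,|T|$. For fixed $Y$, the variable $|\sum_i\zeta_iY_i|^k$ has $L^2$ norm $\sqrt{k!}\,|Y|^k$. Minkowski's inequality concludes the proof. ■

**Remark 10** *Applying (1) and Hölder's inequality to $\nabla\log M=\nabla M/M$ shows that the $k$-th cumulant tensor of $Y$ has Euclidean norm at most $257\,(k-1)!\,(2/\pi)^k\,\mathbb E|Y|^k$. A random sign attains this up to an absolute factor for even $k$. For comparison, the scalar bounds of Zhang (2025) have numbers between $\log2$ and $\operatorname{arcosh}2\approx1.317$ in place of $\pi/2$.*

The formula defining $P_y^\rho$ makes sense on all of $\mathbb R^d$, and we use this extension below.

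**Lemma 11** *Let $F(x)=164\,e^{\beta/2+2\beta|x|}$. For all $\rho$, $y\in X$, $x\in\mathbb R^d$ and $k\ge0$, we have $b^k|D^kP_y^\rho(x)|\le F(x)$.*

**Proof** Fix $x$. Let $Y=\beta y'$, where $y'$ has law $P_{y'}^\rho(x)\,d\rho(y')$, so that $|Y|\le\beta$. Expanding the square in $W$ gives
$$P_y^\rho(x+z)=P_y^\rho(x)\,\frac{e^{\beta\langle z,y\rangle}}{\mathbb Ee^{\langle z,Y\rangle}}.$$
By (1), Proposition 9 and $b\beta=\pi/2$,
$$b^k|D^kP_y^\rho(x)|\le34\,P_y^\rho(x)\sum_j\frac{(\pi/2)^j}{j!}\le164\,P_y^\rho(x).$$
Finally $W(x,y)/W(x,y')\le e^{\beta/2+2\beta|x|}$ for all $y,y'\in X$, so $P_y^\rho(x)$ obeys the same bound. ■

### 4.2 A Sobolev space of infinite order

Define
$$a=\frac d{1+b^2},\qquad\lambda=ab^2,\qquad s_*=\frac{a-\lambda}2,\qquad(s_0,w)=\begin{cases}(0,1),&b>1,\\(s_*,\sqrt d),&b\le1.\end{cases}$$
Let $\gamma$ be the Gaussian measure with covariance $a^{-1}I$. We weight the orders of differentiation by
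$$c_s=\Big(1+\frac{(s-s_0)^2}{w^2}\Big)^{-2},\qquad s=0,1,2,\dots$$
Let $\mathcal H$ and $\mathcal G$ consist of the smooth functions on $\mathbb R^d$ for which the respective norms
$$\|f\|^2_{\mathcal H}=\sum_sc_sb^{2s}\int|D^sf|^2d\gamma,\qquad\|u\|^2_{\mathcal G}=\sum_sc_s(s+1)\sum_{j\le s}b^{2j}\int F^2|D^ju|^2d\gamma$$
are finite. Each norm dominates every local Sobolev norm, so both spaces are separable RKHSs. By (3),
$$\|f\|_{\mathcal H}^2=\sum_l\omega_l\|f_l\|^2_{L^2(\gamma)},\qquad\omega_l=\sum_{s\le l}c_s\binom ls\frac{\lambda^s}{s!}.$$
The kernel of $\mathcal H$ is therefore $K=\sum_l\Pi_l/\omega_l$. The threshold appears in the size of this kernel on $X$.

**Lemma 12** *We have $\sum_l\omega_l^{-1}\sup_{x\in X}\Pi_l(x,x)\lesssim w\,\theta^d$. In particular, $K$ is continuous on $X\times X$ and bounded there by some $\kappa\lesssim w\,\theta^d$.*

The proof is in Appendix A.

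### 4.3 Optimality

Distributions on two antipodal points lead to the functions
$$H(t)=\tanh\beta t,\qquad g(t)=\operatorname{sech}^2\beta t,\qquad G_\varepsilon(t)=g(t+\varepsilon)-g(t-\varepsilon).$$
The poles of $H$ and $g$ nearest to the origin are $\pm ib$. They reach the unit circle when $\beta=\pi/2$. The next lemma, also proved in Appendix A, measures their effect.

**Lemma 13** *Let $\beta\ge\pi/2$ and let $d$ be large enough, depending on $\beta$. Then $\|H\|_{(d)}\gtrsim d^{1/2}\theta^{d/2}$, and*
$$\sup_{\varepsilon>0}\|G_\varepsilon\|_{(d)}\gtrsim\begin{cases}d,&\beta=\pi/2,\\ d^{3/2}\theta^{d/2},&\beta>\pi/2.\end{cases}$$

We now assemble these estimates.

**Proof of Theorem 7** We begin with the upper bounds. Since
$$8\beta|x|\le\frac{|x|^2}{4(1+b^2)}+64\beta^2(1+b^2),$$
we have $\int F^4d\gamma\lesssim(1-\frac1{2d})^{-d/2}\le\sqrt2$. Lemma 11 then gives
$$\|P_y^\rho\|_{\mathcal H}^2\lesssim\sum_sc_s\lesssim w,\qquad\|P_y^\rho\|_{\mathcal G}^2\lesssim\sum_sc_s(s+1)^2\lesssim w(w+s_0)^2.$$
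By (1), Lemma 11 and the Cauchy–Schwarz inequality,
$$b^{2s}|D^s(P_y^\rho u)|^2\le F^2\,(s+1)\sum_{j\le s}b^{2j}|D^ju|^2,$$
so $\|P_y^\rho u\|_{\mathcal H}\le\|u\|_{\mathcal G}$. These norm inequalities pass to the restrictions of the two spaces to $X$. Proposition 2 and Lemma 12 yield
$$B_d(W)\lesssim w(w+s_0)\,\theta^{d/2},\qquad\Gamma_d(W)\lesssim w\,\theta^{d/2}.$$
These are the stated bounds, because $s_0=0$ for $\beta\le\pi/2$ and $s_0\asymp d$ for $\beta>\pi/2$.

For the lower bound on $B_d$, let $\mathcal H$ now be any auxiliary space satisfying (7). Apply Lemma 3 with $y\in S$, $y'=-y$ and $p/(1-p)=e^{2\beta\varepsilon}$. Then $4p(1-p)h=g_y$, where $g_y(x)=g(\langle x,y\rangle+\varepsilon)$. With $\eta_y=K_y-K_{-y}$ we obtain
$$\|g_y\|\|\eta_y\|\le8B\sqrt{p(1-p)}\le4B,\qquad\langle g_y,\eta_x\rangle=G_\varepsilon(\langle x,y\rangle).$$
Taking $x=y$ gives $4B\ge|G_1(1)|>0$ in every dimension. Lemma 5 gives $4B\ge\|G_\varepsilon\|_{(d)}$ for $d\ge3$ and every $\varepsilon>0$.

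For the lower bound on $\Gamma_d$, suppose (8) holds, and take $\rho=(\delta_y+\delta_{-y})/2$ with $y\in S$. The function $v_y=H(\langle\cdot,y\rangle)$ satisfies $A_\rho v_y=H(1)v_y$ and $\|v_y\|_{L^2(\rho)}=H(1)$. Hence $\|v_y\|_{\mathcal H}\le\Gamma$. Evaluation at $y$ gives $\Gamma\ge H(1)$. Lemma 5, applied to $v_y$ and $K_y$, gives $\Gamma\ge\|H\|_{(d)}$ for $d\ge3$.

The constant lower bounds settle the case $\beta<\pi/2$ and any bounded range of $d$. Lemma 13 settles the rest. ■

**Remark 14** *The lower bounds concern one space serving all distributions. They do not say that the eigenvalues converge slowly. Indeed, (2) in the RKHS of $W$ gives $\sup_X|m_{\rho_n}-m_\rho|\lesssim\sqrt{\tau/n}$ for every $\beta$. The eigenvalues can then be studied, with no dependence on $d$, through the kernel $W(x,y)/\sqrt{m_\rho(x)m_\rho(y)}$. What is lost at $\beta=\pi/2$ is a dimension-free Hilbert norm that can be chosen without knowing $\rho$.*

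## Appendix A. Remaining Proofs

**Proof of Lemma 12** For $l\ge1$, define $\mu>0$ by $l=\mu+\mu^2/\lambda$, and put $r=\mu/(\lambda+\mu)$. Then
$$l(1-r)=\mu=\frac{\lambda r}{1-r}.$$
We estimate $\Pi_l$ and $\omega_l$ in terms of these parameters, and then sum over $l$.

*The numerator.* For $z=re^{it}$,
$$\operatorname{Re}\frac z{1+z}=\frac r{1+r}-\frac{r(1-r)(1-\cos t)}{(1+r)|1+z|^2}\le\frac r{1+r}-\frac{r(1-r)(1-\cos t)}8.$$
The last expression is nonnegative, so it also bounds $|x|^2\operatorname{Re}\frac z{1+z}$ for $x\in X$. Apply Cauchy's formula to (4) on $|z|=r$. Using $|1-z^2|\ge1-r^2$ and $\int_{-\pi}^\pi e^{-v(1-\cos t)}dt\lesssim(1+v)^{-1/2}$ for $v\ge0$, we get
$$\sup_{x\in X}\Pi_l(x,x)\lesssim\frac{r^{-l}(1-r^2)^{-d/2}e^{ar/(1+r)}}{\sqrt{1+ar(1-r)}}.\tag{11}$$

*The denominator.* Let $J$ be binomial with parameters $l$ and $1-r$. It has mean $\mu$ and variance at most $\mu$, and
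$$r^l\omega_l=\mathbb E\big[c_J\,\mu^J/J!\big].$$
We have $s!\le e\sqrt{s+1}\,(s/e)^s$ and $\mathbb E[J\log(J/\mu)]\le\operatorname{Var}(J)/\mu\le1$. By concavity of the logarithm,
$$\mathbb E\log\frac{\mu^J}{J!}\ge\mu-2-\tfrac12\log(1+\mu),\qquad\mathbb E\log c_J\ge-2\log\Big(1+\frac{\mu+(\mu-s_0)^2}{w^2}\Big).$$
Put $u=|\mu-s_0|/w$. In both cases of the definition of $(s_0,w)$ we have $\mu/w^2\le1+u$ and $\mu/\lambda\lesssim1+u$. Jensen's inequality therefore gives
$$r^l\omega_l\gtrsim e^\mu(1+\mu)^{-1/2}(1+u)^{-4}.\tag{12}$$

Since $ar(1-r)=b^{-2}\mu(1-r)^2$ and $(1-r)^{-1}=1+\mu/\lambda$, inequalities (11) and (12) combine into
$$\omega_l^{-1}\sup_{x\in X}\Pi_l(x,x)\lesssim(1+u)^5e^{\phi(\mu)},\qquad\phi(\mu)=\frac{ar}{1+r}-\mu-\frac d2\log(1-r^2).\tag{13}$$
This also holds for $l=0$, with $\mu=r=0$, because $\Pi_0/\omega_0=1/c_0$.

*The exponent.* Regard $\mu\ge0$ as a continuous variable. Using $a+\lambda=d$ and $a-\lambda=2s_*$, we find
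$$\frac{d\phi}{dr}=\frac{(1+r^2)(2s_*-rd)}{(1-r^2)^2},\qquad\text{hence}\qquad\phi'(\mu)=\frac{2(1+r^2)}{(1+r)^2}\cdot\frac{s_*-\mu}{\lambda+\mu}.$$
The first factor of $\phi'$ is at least $1$.

If $b>1$, then $-\lambda<s_*<0$ and $\phi'\le s_*/\lambda=-(1-b^{-2})/2$. Here $\phi(0)=0$ and $u=\mu$.

If $b\le1$, then at $\mu=s_*$ we have $r=\frac{1-b^2}{1+b^2}$ and $\frac{ar}{1+r}=s_*$, so $\phi(s_*)=d\log\theta$. Since $\lambda+s_*=d/2$,
$$\phi(s_*)-\phi(\mu)\ge\int_0^{u\sqrt d}\frac{v\,dv}{d/2+v}\ge\frac{u^2}{1+2u}\ge\frac u2-\frac14.$$

In both cases $e^{\phi(\mu)}\lesssim\theta^de^{-cu}$, with $c>0$ depending only on $\beta$.

*The sum.* The derivative of $l$ with respect to $\mu$ is $1+2\mu/\lambda\lesssim1+u$. So for each integer $j\ge0$, the number of $l$ with $u\in[j,j+1)$ is $\lesssim w(1+j)$. Summing (13) gives a bound of order $w\theta^d\sum_j(1+j)^6e^{-cj}\lesssim w\theta^d$. Finally, $|\Pi_l(x,x')|^2\le\Pi_l(x,x)\Pi_l(x',x')$, so the series for $K$ converges uniformly on $X\times X$. ■

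**Proof of Lemma 13** *The case $\beta=\pi/2$.* We use the classical integrals
$$g(t)=\frac4{\pi^2}\int_0^\infty\frac{\xi\cos\xi t}{\sinh\xi}\,d\xi,\qquad\int_0^\infty\frac{\xi^j\,d\xi}{\sinh\xi}=2\,j!\sum_{m\ge0}(2m+1)^{-j-1}\in[2\,j!,\,3\,j!],$$
the second for $j\ge1$. Let $j$ be odd with $3(j+2)^2\le d$, and let $V$ be a random variable with $\mathbb EV^2\le2/d$. From $\cos x\ge1-x^2/2$ we obtain
$$|\mathbb E\,g^{(j-1)}(V)|\ge\frac4{\pi^2}\Big(2\,j!-\frac{3\,(j+2)!}d\Big)\ge\frac4{\pi^2}\,j!.\tag{14}$$

Let $k$ be odd with $3(k+4)^2\le d$. Since $H'=\beta g$, formula (5) and inequality (14) with $j=k$ give $N_k|\hat H_k|\gtrsim1$.

Next take $\varepsilon=d^{-1/2}$ and $G=G_\varepsilon$. Then $G^{(k)}(t)=2\varepsilon\,\mathbb E\,g^{(k+1)}(t+\varepsilon U)$, with $U$ uniform on $[-1,1]$. Apply (14) with $j=k+2$ and $V=t_{d+2k}+\varepsilon U$, the two summands being independent. This gives $N_k|\hat G_k|\gtrsim k^2/\sqrt d$.

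Summing over the admissible $k$ yields $\|H\|_{(d)}\gtrsim\sqrt d$ and $\|G_\varepsilon\|_{(d)}\gtrsim d$.

*The case $\beta>\pi/2$.* Fix $b'$ with $b<b'<\min(1,3b)$, and let $\mathcal C$ be the circular arc from $-1$ to $1$ through $-ib'$. Its radius is $\theta'=\frac{1+b'^2}{2b'}<\theta$. On $\mathcal C$ we have $|t|\ge b'$. The formula for the circumradius of the triangle with vertices $-1,t,1$ gives
$$|1-t^2|=2\theta'|\operatorname{Im}t|\le2\theta'|t|,\qquad t\in\mathcal C.\tag{15}$$

Let $G$ be either $H$ or $G_\varepsilon$ with $\varepsilon$ small. Then $|G|\lesssim1$ on $\mathcal C$. The only poles of $G$ between $[-1,1]$ and $\mathcal C$ are $-ib$ in the first case, and $-ib\pm\varepsilon$ in the second.

Put $z=-iq$ in (6), with $0<q<1$. The left side has modulus at most $\|G\|_{(d)}$. On the right side, $1-2zt+z^2=1-q^2+2iqt$ has positive real part when $\operatorname{Im}t\le0$. We may therefore move the integral to $\mathcal C$, collect the residues, and let $q\to1$. With principal branches, set
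$$\Psi(t)=2\chi_d\,(1-t^2)^{(d-3)/2}(2it)^{-d/2}.$$
By (15), $|\Psi|\lesssim\sqrt d\,(\theta')^{d/2}$ on $\mathcal C$. Consequently
$$\|G\|_{(d)}\ge2\pi\Big|\sum\operatorname{Res}(G\Psi)\Big|-O\big(\sqrt d\,(\theta')^{d/2}\big),\tag{16}$$
while
$$\Psi(-ib)=2\chi_d(1+b^2)^{-3/2}\theta^{d/2}\asymp\sqrt d\,\theta^{d/2}.$$
For $G=H$ the residue is $\Psi(-ib)/\beta$, which proves the first claim.

The principal part of $g$ at $-ib$ is $-\beta^{-2}(t+ib)^{-2}$. For $G=G_\varepsilon$ the residues thus add up to
$$\beta^{-2}\big(\Psi'(-ib+\varepsilon)-\Psi'(-ib-\varepsilon)\big).$$
Within distance $O(1/d)$ of $-ib$,
$$\frac{\Psi'(t)}{\Psi(t)}=-\frac{(d-3)t}{1-t^2}-\frac d{2t}=-i\nu d+O(1),\qquad\nu=\frac{1-b^2}{2b(1+b^2)}>0.$$
Choose $\varepsilon=\pi/(2\nu d)$. Then $\Psi'(-ib\pm\varepsilon)=\mp\nu d\,\Psi(-ib)(1+O(1/d))$. The sum of the residues has modulus of order $d^{3/2}\theta^{d/2}$, and (16) completes the proof. ■
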